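# Vector-valued Prediction with a Strongly Convex Loss: Every ERM May Need $1/\epsilon^3$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Empirical Risk Minimization (ERM) over linear predictors with $k$ outputs in a Frobenius ball. For convex Lipschitz losses, Schliserman and Koren (2024) showed that some ERM needs $\widetilde\Omega(k/\epsilon^2)$ examples, and asked whether smoothness is necessary for a better dependence on $k$. We determine how far this rate improves when the loss is instead $\mu$-strongly convex in the prediction.

First, we show that the dimension-free sample complexity of ERM is $\widetilde\Theta(1/(\mu\epsilon^3))$. The lower bound, which is our main result, holds for every ERM and uses polynomially many outputs. Thus ERM stays polynomially suboptimal for constant $\mu$, although strong convexity makes it optimal both for scalar linear models and in stochastic convex optimization. Second, we show that discarding a random number of examples improves the worst case. For $k$ at least logarithmic, the sample complexity then becomes $\Theta(\min\{k,(\mu\epsilon)^{-2/3}\}/\epsilon^2)$.

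## 1 Introduction

In vector-valued prediction (VVP), a matrix $W\in\mathbb R^{k\times m}$ maps a feature vector $x$ to $k$ scores and incurs the loss
$$x\ \mapsto\ \ell(Wx).$$
Multiclass classification and multi-output regression are the standard examples. Suppose that $\ell$ is convex and Lipschitz and that $W$ ranges over a unit Frobenius ball. Then stochastic gradient descent (SGD) reaches excess risk $\epsilon$ from $O(1/\epsilon^2)$ examples, for any $k$ and $m$.

ERM behaves differently. Schliserman and Koren (2024) proved that the worst ERM needs $\widetilde\Theta(k/\epsilon^2)$ examples. They interpreted VVP as lying between scalar linear models and general stochastic convex optimization (SCO). They also asked whether smoothness is necessary for improving the dependence on $k$.

Strong convexity of the loss is a natural alternative, because a constant amount of it makes ERM optimal in both neighboring models. For $k=1$, ERM has excess risk $O(1/\sqrt n)$ (Bartlett and Mendelson, 2002), and no algorithm does better in high dimension, even for the squared loss (Shamir, 2015). In $\mu$-strongly convex SCO, ERM has excess risk $O(1/(\mu n))$ in every dimension (Shalev-Shwartz et al., 2010).

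Neither argument extends to VVP. The first uses uniform convergence, which costs a factor $\sqrt k$. The second needs strong convexity in the parameter, whereas $W\mapsto\ell(Wx)$ is flat in most directions. We show that VVP has its own rate, which is worse than both.

### 1.1 Our contributions

Throughout, the loss is $1$-Lipschitz and $\mu$-strongly convex in the prediction. It need not be smooth.

(i) We construct an instance with polynomially many outputs in which, with high probability, **every** ERM has excess risk $\widetilde\Omega((\mu n)^{-1/3})$ (Theorem 1). We also prove an upper bound of $O((\mu n)^{-1/3})$ for all $k$ and $m$ (Theorem 2). Hence the dimension-free sample complexity of ERM is $\widetilde\Theta(1/(\mu\epsilon^3))$.

(ii) When the sample size is drawn uniformly between $n$ and $2n$, we show that the worst-case excess risk of ERM is
$$\Theta\big(\min\{\sqrt{k/n},\ \mu^{-1/4}n^{-3/8},\ 1\}\big)$$
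for all $k\gtrsim\log n$ (Theorem 3). In particular, the $\sqrt{k/n}$ lower bound extends from one ERM to all ERMs, and survives strong convexity, as long as $k\le\min\{n^{1/4}/\sqrt\mu,\ n\}$.

For the excess risk of ERM, these results answer the question above: smoothness is not needed to remove the dependence on $k$. They also give the limit of the improvement. The factor $k$ can be replaced by $1/(\mu\epsilon)$, and by no polynomially smaller quantity that is independent of $k$.

### 1.2 Additional related work

**Sample complexity of VVP.** The $O(k/\epsilon^2)$ upper bound follows from Maurer (2016). Magen and Shamir (2023) showed that uniform convergence must depend on $k$ even for convex losses, and Schliserman and Koren (2024) obtained the tight dependence. In their instance the empirical risk has many minimizers, some of which generalize perfectly. Strong convexity removes such ties. Bounds logarithmic in $k$ are known for $\ell_\infty$-Lipschitz losses (Lei et al., 2019) and for multi-label losses built from smooth base losses (Zhang and Zhang, 2025).

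**Lower bounds for ERM in SCO.** Shalev-Shwartz et al. (2010) showed that ERM can fail in SCO. Feldman (2016) showed this in dimension linear in $n$, and Carmon et al. (2024) gave a nearly matching upper bound. The closest work to ours is Burla and Livni (2026), who make all ERMs fail in linear dimension. Our construction in Section 4 is a direct sum of instances of that kind. It yields the exponent $3/8$. Reaching $1/3$ requires us to couple the columns of $W$, and this coupling is the main new ingredient. We specify losses by convex interpolation (Taylor et al., 2017), a device that Livni (2024) used for generalization lower bounds.

**Stability.** Our upper bounds use leave-one-out stability (Bousquet and Elisseeff, 2002). Koren and Levy (2015) and Gonen and Shalev-Shwartz (2018) measured stability in a data-dependent norm, obtaining fast rates that grow with the dimension. We follow this idea and control the directions of small variance separately. For (ii) we also use the monotonicity of the expected empirical optimum in the sample size (Mak et al., 1999).

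## 2 Problem Setup and Basic Definitions

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x[j]$ for the $j$th entry of $x$. The standard basis vectors are $e_j$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants. "Large $n$" means that $n$ exceeds an absolute constant.

**Vector-valued prediction.** An instance consists of a distribution $\mathcal D$ on the unit ball of $\mathbb R^m$, a reference matrix $W_0\in\mathbb R^{k\times m}$, and a loss $\ell$. The feasible set is $\mathcal W=\{W:\|W-W_0\|_F\le1\}$. The population risk and the excess risk are
$$L(W)=\mathbb E_{x\sim\mathcal D}\,\ell(Wx),\qquad \mathcal E(W)=L(W)-\min_{W'\in\mathcal W}L(W').$$
Given independent $x_1,\dots,x_n\sim\mathcal D$, an ERM is a minimizer of $\sum_i\ell(Wx_i)$ over $\mathcal W$. We write $\widehat W_n$ for any measurable choice of ERM.

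**Strongly convex instances.** An instance is *$\mu$-strongly convex* if $\ell$ is $1$-Lipschitz and $\ell-\frac\mu2\|\cdot\|^2$ is convex on some convex set containing all predictions $Wx$, for $W\in\mathcal W$ and $x\in\operatorname{supp}\mathcal D$. In our lower bounds this set is the ball of radius $2$.

As in Schliserman and Koren (2024), the loss takes no label. Our upper bounds hold, with the same proofs, if it does. Our lower bounds use $W_0$ only to simulate labels.

## 3 Sample Complexity of ERM with a Strongly Convex Loss

Our main result is the following lower bound.

**Theorem 1.** *Let $n$ be large, $1/n\le\mu\le1/10$ and $k\ge n^4$. There is a $\mu$-strongly convex instance with $k$ outputs such that, with probability at least $1-2/n$ over a sample of size $n$, every ERM $\widehat W$ satisfies*
$$\mathcal E(\widehat W)\ \ge\ \frac{c}{(\mu n)^{1/3}\log^7n}.$$

It is tight up to the logarithmic factor, as the next theorem shows. Its proof is in Appendix A.1.

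**Theorem 2.** *For every $\mu$-strongly convex instance with $0<\mu\le1$, and every $n$,*
$$\mathbb E\,\mathcal E(\widehat W_n)\le C(\mu n)^{-1/3}.$$

To prove Theorem 1, we choose in advance a matrix for each likely sample, together with subgradients that certify its optimality. We then fit a loss to these data. The following definition lists what is needed.

**Definition (trap).** Let $Z$ be a finite set in which each point $z$ has a feature vector $x_z\in\mathbb R^m$ with $\|x_z\|\le1$, and a label $u(z)\in[U]$, where $U\ge2$. Let $R,G\ge1$. A *$(d,R,G)$-trap* assigns to each label $u$ a finite nonempty set $\mathcal P_u$ of triples $(y,g,v)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, with $\|y\|\le2$ and $\|g\|,|v|\le G$, such that
$$v'\ \ge\ v+\langle g,y'-y\rangle+\|y'-y\|^2\qquad\text{for all }(y,g,v),(y',g',v')\in\mathcal P_u.\tag{1}$$
Let $\mathcal C_u$ be the convex hull of the origin and the vectors $y$ occurring in $\mathcal P_u$. A sample $z_1,\dots,z_t$ is *caught* if there is a matrix $V\in\mathbb R^{d\times m}$, with $\|V\|_F\le R$ and $\|Vx_z\|\le2$ for all $z\in Z$, such that the following hold.

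- **(a) Stationarity.** There are triples $(Vx_{z_i},g_i,v_i)\in\mathcal P_{u(z_i)}$ with $\sum_ig_ix_{z_i}^\top=0$.
- **(b) Separation.** At least half of the points $z\in Z$ satisfy $\operatorname{dist}(Vx_z,\mathcal C_{u(z)})\ge1/4$.
- **(c) Coverage.** Every feature vector of $Z$ occurs in the sample, and no label accounts for more than half of its occurrences.

**Lemma 1.** *Fix a $(d,R,G)$-trap, an integer $N$, $0<\mu\le1/10$ and $k\ge d+U$. There is a $\mu$-strongly convex instance with $k$ outputs, whose input is a function of a uniformly random $z\in Z$, such that on every caught sample of size at most $N$, every ERM has excess risk at least $c\min\{1/R,\ 1/(\mu G)\}$.*

We prove Lemma 1 in Appendix A.2. The main work is to build a trap with small $R$ and $G$.

**Lemma 2.** *For large $n$ and every integer $1\le B\le n^{2/3}$, there is a trap with*
$$d+U\le n^4,\qquad R=O(\sqrt{B\log n}),\qquad G=O\big((n/B)\log^7n\big)$$
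*that catches $n$ independent uniform points with probability at least $1-2/n$.*

Theorem 1 follows from the two lemmas by taking $B=\lfloor(\mu n)^{2/3}\rfloor$.

We first explain the construction, ignoring logarithms. The matrix $V_S$ assigned to a sample $S$ has about $B$ columns. Each column is a fingerprint of the roughly $n/B$ sample points that use it, so a fresh point sees an unfamiliar vector. This gives separation.

The difficulty is (1). Take all values $v$ to be zero. For two samples $S,S'$, write $\Delta_z=(V_{S'}-V_S)x_z$. Summing (1) over the common points and using stationarity gives
$$\sum_{z\in S\cap S'}\|\Delta_z\|^2\ \le\ \sum_{z\in S\setminus S'}\langle g_{S,z},\Delta_z\rangle .$$
So the deleted points must pay for all the movement seen by the retained points. One deletion changes a column seen by $n/B$ points, which explains the target $G\approx n/B$. There are three obstacles to attaining it.

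First, a column may gain points without losing any, and then none of its own points can pay. We add two *heavy* columns, each holding a scaled copy of all the fingerprints. They carry payments from one column to another.

Second, the deletions may fall in a few columns while the insertions change many. We let each point use logarithmically many columns, arranged as an expander. Since $|S|=|S'|$, the deletions then cannot be much more concentrated than the insertions.

Third, the gradient $gx^\top$ applies the same vector $g$ to every column in the support of $x$. We cancel the unwanted terms using points that omit one column.

The fingerprints come from the next lemma. It is based on random subsampling, as in sketches for Hamming distance (Kushilevitz et al., 2000).

**Lemma 3.** *Let $Z$ be finite and $n\ge2$. There is a Euclidean space $H$ containing unit vectors $\phi(A)$, and vectors $\chi(A),\psi(A,z)$ of norm $O(\log n)$, for all $A\subseteq Z$ with $|A|\le n$ and all $z\in A$, with the following properties. Write $r=|A\setminus A'|$ and $\delta=|A\triangle A'|$, and interpret $0/0$ as $0$.*

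1. *If $A\ne A'$, then $0\le\langle\phi(A),\phi(A')\rangle\le1/2$.*
2. *$\langle\psi(A,z),\phi(A')\rangle$ equals $0$ if $z\in A'$, and is at least $32/\delta$ otherwise.*
3. *$r/\delta\le\langle\chi(A),\phi(A')\rangle\le32r/\delta$.*

For the expander, let $q$ be the power of two in $[24\ln n,48\ln n)$, and set
$$s=q-2,\qquad M=sB,\qquad T=\lfloor n/q^3\rfloor .$$

**Lemma 4.** *For large $n$ and $1\le B\le n^{2/3}$, there are sets $\Gamma_1,\dots,\Gamma_T\subseteq[M]$ of size $s$ such that:*

1. *Every $j\in[M]$ lies in between $T/(2B)$ and $3T/(2B)$ of the sets.*
2. *For every $J\subseteq[M]$ with $|J|\le M/100$, at most $|J|$ indices $h$ satisfy $|\Gamma_h\cap J|\ge s/5$.*

Both lemmas are proved in Appendix A.2. We now carry out the construction.

**Proof of Lemma 2.**

*Step 1: the domain.* There are $M$ *light* columns, indexed by $[M]$, and two *heavy* columns $\mathsf a,\mathsf b$. For each *type* $h\in[T]$, put $\bar\Gamma_h=\Gamma_h\cup\{\mathsf a,\mathsf b\}$, and fix a $q\times q$ Hadamard matrix whose columns are indexed by $\bar\Gamma_h$.

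A *class* is a triple $(h,o,\sigma)$, where $o\in\bar\Gamma_h$ and $\sigma$ is a row of this matrix. The set $Z$ contains $qn^2$ points from each of the $Tq^2$ classes, so $n^3/2\le|Z|\le n^3$. A point $z$ of class $(h,o,\sigma)$ has support and feature vector
$$\Gamma(z)=\bar\Gamma_h\setminus\{o\},\qquad x_z=x_{h,o,\sigma}=\frac1{\sqrt q}\sum_{j\in\Gamma(z)}\sigma[j]\,e_j .$$
Every point has its own label, so $U=|Z|$.

Let $\bar n=n/(Tq^2)\in[q,2q]$. Call a set $S\subseteq Z$ *balanced* if $|S|=n$ and $S$ has between $\bar n/2$ and $3\bar n/2$ points in every class. A random sample contains a repeated point with probability at most $1/n$. By Chernoff's bound, some class size is out of range with probability at most $2Tq^2e^{-q/12}\le1/n$. It therefore suffices to catch all balanced sets.

Balanced sets satisfy (c), and have at most $3q^3$ points of each type. By symmetry within a class, every point of $Z$ lies in some balanced set.

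*Step 2: deletions are spread out.* Write $S_j=\{z\in S:j\in\Gamma(z)\}$. For balanced $S\ne S'$ and light $j$, define
$$r_j=|S_j\setminus S'_j|,\qquad \delta_j=|S_j\triangle S'_j|,\qquad \beta_j=r_j/\delta_j,\qquad I_j=\mathbf 1\{\delta_j>0\}.$$
Let $D=\sum_{j\in[M]}I_j\ge1$. We claim that
$$\sum_{j\in[M]}\beta_j\ \ge\ \frac{D}{120q^4}.\tag{2}$$

Let $t=|S\setminus S'|=|S'\setminus S|$. Each point uses $s-1$ or $s$ light columns, so $\sum_jr_j\ge(s-1)t$ and $D\le\sum_j\delta_j\le2st$. For $J=\{j:\beta_j\ge1/4\}$ we get
$$\sum_{j\in J}r_j\ \ge\ (s-1)t-\tfrac14\cdot2st\ \ge\ \tfrac25st .$$
Hence at least $t/5$ points of $S\setminus S'$ use at least $s/5$ columns of $J$. These points belong to at least $t/(15q^3)$ types. By Lemma 4, either $|J|>M/100\ge D/100$, or $|J|\ge t/(15q^3)\ge D/(30q^4)$. Both cases give (2).

*Step 3: the matrices.* We work in the orthogonal direct sum of spaces $H_j$, one for each column. For light $j$, $H_j$ is a copy of the space $H$ from Lemma 3. For heavy $j$, it is a copy of $H^M$. The $j$th column of $V_S$ is the unit vector $w_j(S)\in H_j$ given by
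$$w_j(S)=\phi(S_j)\quad(j\text{ light}),\qquad w_j(S)=\frac1{\sqrt M}\big(\phi(S_1),\dots,\phi(S_M)\big)\quad(j\text{ heavy}).$$
Put $y_{S,z}=V_Sx_z$. Then $\|V_S\|_F^2=M+2$ and $\|y_{S,z}\|^2=1-1/q\ge0.95$.

If $z\in S'\setminus S$, then $S_j\ne S'_j$ for every light $j\in\Gamma(z)$. Lemma 3 therefore gives
$$\langle y_{S,z},y_{S',z}\rangle\le\frac{s/2+2}{q}\le0.55\qquad(z\in S'\setminus S).\tag{3}$$

*Step 4: the subgradients.* Fix a balanced $S$, and let $K=36000q^4$. For $z\in S$ we define vectors $\gamma_{z,j}\in H_j$, which are zero unless specified below. For light $j\in\Gamma(z)$, let
$$\gamma_{z,j}=K\Big(|S_j|\,\psi(S_j,z)-\sum_{z'\in S_j}\psi(S_j,z')\Big).$$

Next, assign $z$ to the heavy column $\mathsf a$ if $\mathsf a\in\Gamma(z)$, and to $\mathsf b$ otherwise. The assigned column always lies in $\Gamma(z)$. This splits $S$ into two groups. Let $\theta_z\in H^M$ have $j$th block
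$$\sqrt M\,\big(4\phi(S_j)+K\chi(S_j)\big)$$
for light $j\in\Gamma(z)$, and zero blocks elsewhere. For the heavy column $j$ assigned to $z$, let $\gamma_{z,j}$ be $\theta_z$ minus the average of $\theta_{z'}$ over the group of $z$. By construction,
$$\sum_{z\in S}\gamma_{z,j}=0\qquad\text{for every column }j.\tag{4}$$

Consider either group, and let $\pi_j$ be the fraction of its points that use the light column $j$. The group contains equally many classes of each type. Among its classes of a type $h$ with $j\in\Gamma_h$, at least half use $j$. Class sizes differ by a factor of at most $3$, so Lemma 4 gives
$$\frac1{12B}\le\pi_j\le\frac5B.\tag{5}$$
In particular $|S_j|\le5n/B$. Thus $\|\gamma_{z,j}\|$ is $O(q^5n/B)$ for light $j$ and $O(q^6\sqrt B)$ for heavy $j$. Since $\sqrt B\le n/B$, both are $O(q^6n/B)$.

Let $z\in S$ have class $(h,o,\sigma)$, and let $N_z$ be the number of points of $S$ in that class. Define
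$$g_{S,z}=\sum_{j\in\Gamma(z)}x_z[j]\,\gamma_{z,j}\ -\ \frac1{N_z}\sum_{z'\in S\text{ of type }h}\langle x_{z'},x_z\rangle\,x_{z'}[o]\,\gamma_{z',o}.\tag{6}$$
The second term lies in $H_o$, so it is orthogonal to $y_{S',z}$ for every $S'$.

To bound the norm, note that two feature vectors of the same type with different Hadamard rows have inner product at most $2/q$ in absolute value. Summing $|\langle x_{h,o',\sigma'},x_z\rangle|$ over the $q^2$ classes of type $h$ therefore gives at most $3q$. Since class sizes differ by a factor of at most $3$,
$$\|g_{S,z}\|\le(1+9\sqrt q)\max_{z',j}\|\gamma_{z',j}\|\le G_0,\qquad\text{where }G_0=Cq^7n/B\ge1.$$

We now verify stationarity. Fix $h$ and $j\in\bar\Gamma_h$. By Hadamard orthogonality, $\sum_\sigma x_{h,j,\sigma}x_{h,j,\sigma}^\top$ is the projection onto the coordinates $\bar\Gamma_h\setminus\{j\}$. Hence the points of type $h$ contribute the following to the $H_j$-component of $\sum_zg_{S,z}x_z^\top$:
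$$\sum_{z\in S\text{ of type }h}x_z[j]\,\gamma_{z,j}\Big(x_z-\sum_\sigma\langle x_z,x_{h,j,\sigma}\rangle x_{h,j,\sigma}\Big)^{\!\top}=\frac1q\sum_{z\in S\text{ of type }h}\gamma_{z,j}\,e_j^\top .$$
Summing over the types and using (4), we obtain
$$\sum_{z\in S}g_{S,z}x_z^\top=0.\tag{7}$$

*Step 5: the interpolation inequality.* Let $S\ne S'$ be balanced and let $z\in S\cap S'$. Put $\Delta=y_{S',z}-y_{S,z}$ and $\Delta_j=w_j(S')-w_j(S)$. By (6) and the orthogonality of the spaces $H_j$,
$$q\big(\langle g_{S,z},\Delta\rangle+\|\Delta\|^2\big)=\sum_{j\in\Gamma(z)}\big(\langle\gamma_{z,j},\Delta_j\rangle+\|\Delta_j\|^2\big).\tag{8}$$

By Lemma 3(1), $\|\Delta_j\|^2\le2I_j$ for light $j$, and $\|\Delta_j\|^2\le2D/M$ for heavy $j$. For light $j\in\Gamma(z)$ we have $z\in S_j\cap S'_j$, so Lemma 3(2) gives
$$\langle\gamma_{z,j},\Delta_j\rangle=-K\sum_{z'\in S_j\setminus S'_j}\langle\psi(S_j,z'),\phi(S'_j)\rangle\le-32K\beta_j .$$

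For the heavy term, set $\tau_j=\langle4\phi(S_j)+K\chi(S_j),\ \phi(S'_j)-\phi(S_j)\rangle$. By Lemma 3(1) and 3(3),
$$-4I_j+K\beta_j\ \le\ \tau_j\ \le\ -2I_j+32K\beta_j .$$
The inner product contributed by the heavy column assigned to $z$ equals
$$\sum_{j\in\Gamma(z)\cap[M]}\tau_j-\sum_{j\in[M]}\pi_j\tau_j,$$
where $\pi$ refers to the group of $z$. By (5), (2) and the choice of $K$,
$$\sum_{j\in[M]}\pi_j\tau_j\ \ge\ \frac K{12B}\cdot\frac D{120q^4}-\frac{20D}B\ =\ \frac{5D}B\ \ge\ \frac{5D}M .$$
Substituting these bounds into (8) gives
$$q\big(\langle g_{S,z},\Delta\rangle+\|\Delta\|^2\big)\le\sum_{j\in\Gamma(z)\cap[M]}\big(-32K\beta_j+\tau_j+2I_j\big)-\frac{5D}M+\frac{4D}M\le-\frac1M.\tag{9}$$

*Step 6: reducing the dimension.* We use the Johnson–Lindenstrauss (1984) lemma in the following form. For any $N$ vectors and $\epsilon_0\in(0,1)$, there is a linear map $\Pi$ into dimension $O(\epsilon_0^{-2}\log N)$ such that $|\langle\Pi a,\Pi b\rangle-\langle a,b\rangle|\le\epsilon_0\|a\|\|b\|$ for all $a,b$ among these vectors.

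Apply it with $\epsilon_0=1/(100G_0qM)$ to all the vectors $y_{S,z}$, $g_{S,z}$ and $w_j(S)$. There are $e^{O(n\log n)}$ of them, and $1/\epsilon_0=O(nq^9)$. The resulting dimension is $d=O(n^3\log^{19}n)$, so $d+U\le n^4$ for large $n$. Define
$$\mathcal P_z=\{(\Pi y_{S,z},\ \Pi g_{S,z},\ 0):\ S\text{ balanced},\ z\in S\}.$$

The map $\Pi$ changes $\langle g_{S,z},\Delta\rangle+\|\Delta\|^2$ by at most $\epsilon_0(2G_0+4)<1/(qM)$. So (9) implies (1), and we have a trap with $R=2\sqrt{M+2}$ and $G=2G_0$.

For a balanced $S$, take $V=\Pi V_S$. Property (a) follows from (7) by linearity. For $z\notin S$, the vector $Vx_z$ has squared norm in $[0.94,1.01]$. By (3), its inner product with every element of $\mathcal C_z$ is at most $0.56$. Its distance from $\mathcal C_z$ is thus at least $0.38/1.01>1/4$. Since $|S|\le|Z|/2$, this proves (b). ∎

## 4 ERM with a Random Sample Size

Step 2 above relies on the two samples having the same size. Some such dependence on $n$ is unavoidable: no single instance can keep ERM at the rate of Theorem 1 for most sample sizes between $n$ and $2n$. Put
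$$\rho=\min\big\{\sqrt{k/n},\ \mu^{-1/4}n^{-3/8},\ 1\big\}.$$

**Theorem 3.**

*(i) Every $\mu$-strongly convex instance with $k$ outputs and $0<\mu\le1$ satisfies*
$$\frac1n\sum_{t=n}^{2n-1}\mathbb E\,\mathcal E(\widehat W_t)\le C\rho .$$

*(ii) Let $n$ be large, $k\ge C\log n$ and $0<\mu\le1/10$. There is a $\mu$-strongly convex instance with $k$ outputs such that, for each $n\le t\le2n$, with probability at least $1-1/n$ every ERM on $t$ examples has excess risk at least $c\rho$.*

Thus a learner who holds $2n$ examples, and discards a random number of them before running ERM, has a polynomially better worst-case guarantee than one who keeps them all. For constant $\mu$ and large $k$, the sample complexity drops from $\widetilde\Theta(\epsilon^{-3})$ to $\Theta(\epsilon^{-8/3})$.

For a prescribed sample size, Theorem 3(ii) settles the rate when $\log n\lesssim k\le n^{1/4}/\sqrt\mu$. Theorems 1 and 2 settle it, up to logarithms, when $k\ge n^4$. We do not determine the transition between these ranges.

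Part (i) is proved in Appendix B. For part (ii), each point uses a single column and the columns do not interact. The value $v$ now grows with the number of labels that a column has seen, which pays for insertions. The price is a larger $G$, of order $U^{3/2}$ for a column with about $U$ points.

**Proof of Theorem 3(ii).** Set
$$U=\big\lfloor\min\{k/14,\ n^{1/4}\mu^{-1/2},\ n\}\big\rfloor,\qquad m=\lceil8n/U\rceil\le9n/U.$$
By our assumptions, $U$ exceeds a large constant multiple of $\log n$. Let $Z=[m]\times[U]$, where $(j,u)$ has feature vector $e_j$ and label $u$.

Following Feldman (2016), choose unit vectors $c_A\in\mathbb R^{12U}$, for $A\subseteq[U]$, with pairwise inner products at most $1/2$. Normalized random sign vectors work, since each of the fewer than $4^U$ pairs fails with probability at most $e^{-3U/2}$. Put $y_A=(c_A,\mathbf 1_A/\sqrt U)\in\mathbb R^{13U}$.

Let $\mathcal P_u$ consist of the triples
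$$\big(y_A,\ \ (0,\,10U^{3/2}(p-e_u)),\ \ 5|A|\big),$$
where $p$ is the empirical distribution of a sequence of at most $U$ labels that includes $u$, and $A$ is the support of $p$.

To check (1), take two triples in $\mathcal P_u$, with sets $A$ and $A'$. If $A=A'$, equality holds. Otherwise, since $u\in A\cap A'$,
$$\langle g,y_{A'}-y_A\rangle=-10U\,p(A\setminus A')\le-10|A\setminus A'|.$$
Hence
$$v'-v-\langle g,y_{A'}-y_A\rangle\ \ge\ 5|A\triangle A'|\ \ge\ 5\ \ge\ \|y_{A'}-y_A\|^2 .$$
We have a trap with $d=13U$, $G=15U^{3/2}$ and $R=\sqrt{2m}$.

Now draw $t\in[n,2n]$ points. The expected number of points in a column lies in $[U/9,U/4]$, and the expected multiplicity of a point is at most $1/4$. By Chernoff's bound, each column receives between $U/18$ and $U/2$ points, and each point occurs at most $U/36$ times, except with probability $(2m+mU)e^{-cU}\le1/n$.

On this event (c) holds. Let $A_j$ be the set of labels seen in column $j$, and let $V$ have columns $y_{A_j}$. For the points in column $j$, take $p$ to be their empirical label distribution. Their subgradients sum to zero, which gives (a).

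If $u\notin A_j$, the unit vector $(c_{A_j},0)$ has inner product $1$ with $y_{A_j}$, and at most $1/2$ with every element of $\mathcal C_u$. Since $|A_j|\le U/2$, this gives (b).

Lemma 1 now yields excess risk at least $c\min\{\sqrt{U/n},\ 1/(\mu U^{3/2})\}$. As $\mu U^2\le\sqrt n$, the minimum equals $\sqrt{U/n}=\Theta(\rho)$. ∎

## A Proofs of Section 3

### A.1 Proof of Upper Bound

Let $L^*=\min_{\mathcal W}L$ and $\Sigma=\mathbb E\,xx^\top$. Define
$$v_t=\mathbb E\min_{W\in\mathcal W}\frac1t\sum_{i=1}^t\ell(Wx_i),\qquad a_t=\mathbb E\,L(\widehat W_t)-v_{t+1},\qquad b_t=t(v_{t+1}-v_t).$$
Since $v_{t+1}\le L^*$, we have $\mathbb E\,\mathcal E(\widehat W_t)\le a_t$. We begin with a covariance estimate.

**Lemma 5.** *Let $t\ge2$, $\lambda\ge20\ln t$ and $X=\sum_{i=1}^tx_ix_i^\top$. Then*
$$\mathbb E\,\big\|\lambda^2(X+\lambda I)^{-1}\Sigma(X+\lambda I)^{-1}\big\|\le3\lambda/t.$$

**Proof.** We use the intrinsic-dimension matrix Bernstein inequality (Tropp, 2015, Theorem 7.7.1). Let $Y_i$ be independent, centered, symmetric matrices with $\lambda_{\max}(Y_i)\le\kappa$ and $\sum_i\mathbb EY_i^2\preceq Q$. Then, for $\tau\ge\sqrt{\|Q\|}+\kappa/3$,
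$$\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge\tau\Big]\le\frac{4\operatorname{tr}Q}{\|Q\|}\exp\Big(-\frac{\tau^2/2}{\|Q\|+\kappa\tau/3}\Big).$$

Take $P=(t\Sigma+\lambda I)^{-1/2}$ and $Y_i=P(\Sigma-x_ix_i^\top)P$. We may use $\kappa=1/\lambda$, and $\sum_i\mathbb EY_i^2\preceq(t/\lambda)P\Sigma P$. The last matrix has norm at most $1/\lambda$ and trace at most $t/\lambda^2$. Raise its top eigenvalue to $1/\lambda$ to obtain $Q$, so that $\operatorname{tr}Q/\|Q\|\le2t$.

With $\tau=1/2$, we get $t\Sigma\preceq2X+\lambda I$, except with probability $8te^{-\lambda/10}\le\lambda/t$. When this holds, the norm in the lemma is at most $2\lambda/t$. It is always at most $1$. ∎

**Lemma 6.** *For $t\ge2$ and $\lambda\ge20\ln t$, we have $0\le b_t\le a_t$ and*
$$a_t\le\sqrt{\frac{b_t}{2\mu\lambda}}+3\sqrt{\frac\lambda t}.$$

**Proof.** Draw $t+1$ examples. Let $W$ be an ERM for all of them, and let $W^{(i)}$ be the rule $\widehat W_t$ applied to the sample without $x_i$. Put
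$$\xi_i=\ell(W^{(i)}x_i)-\ell(Wx_i),\qquad \zeta_i=\sum_{j\ne i}\big(\ell(Wx_j)-\ell(W^{(i)}x_j)\big).$$
The optimality of $W^{(i)}$ and of $W$ gives $0\le\zeta_i\le\xi_i$. The averages of $\xi_i$ and $\zeta_i$ over $i$ have expectations $a_t$ and $b_t$. This proves the first claim.

Let $X=\sum_{j\le t+1}x_jx_j^\top$ and $X_i=X-x_ix_i^\top$. By strong convexity and the optimality of $W^{(i)}$ over the convex set $\mathcal W$,
$$\frac\mu2\big\|(W^{(i)}-W)X_i^{1/2}\big\|_F^2\le\zeta_i .$$
Decompose $x_i=X_i(X_i+\lambda I)^{-1}x_i+r_i$, where $r_i=\lambda(X_i+\lambda I)^{-1}x_i$. Since $\|X_i^{1/2}(X_i+\lambda I)^{-1}\|\le1/(2\sqrt\lambda)$, the Lipschitz condition gives
$$\xi_i\le\sqrt{\frac{\zeta_i}{2\mu\lambda}}+\|(W^{(i)}-W_0)r_i\|+\|(W-W_0)r_i\|.\tag{10}$$

The pair $(W^{(i)},X_i)$ is independent of $x_i$, and $\|W^{(i)}-W_0\|_F\le1$. So Lemma 5 gives $\mathbb E\|(W^{(i)}-W_0)r_i\|^2\le3\lambda/t$.

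For the last term of (10), observe that $(X+\lambda I)r_i=(\lambda+\langle x_i,r_i\rangle)x_i$, with $0\le\langle x_i,r_i\rangle\le1\le\lambda$. Therefore
$$\sum_i\|(W-W_0)r_i\|^2\le4\lambda^2\big\|(W-W_0)(X+\lambda I)^{-1}X^{1/2}\big\|_F^2\le\lambda .$$
Average (10) over $i$, take expectations, and apply Jensen's inequality. ∎

**Proof of Theorem 2.** Using $b_n\le a_n$ in Lemma 6, together with $\sqrt{a_n/(2\mu\lambda)}\le a_n/2+1/(4\mu\lambda)$, we get
$$a_n\le\frac1{2\mu\lambda}+6\sqrt{\frac\lambda n}.$$
For large $n$, the choice $\lambda=n^{1/3}\mu^{-2/3}$ is admissible and gives $a_n\le7(\mu n)^{-1/3}$. For bounded $n$, use $\mathcal E\le2$. ∎

### A.2 Proofs of Lower Bound

**Proof of Lemma 1.** Padding the trap with zero coordinates, we may assume that $k=d+U$. Set
$$\nu=10\mu\le1,\qquad \alpha=\min\Big\{\frac1{2R},\ \frac1{400\nu G}\Big\}\le\frac12 .$$
We build a loss that is $20$-Lipschitz and $2\nu$-strongly convex on the ball of radius $2$, and divide it by $20$ at the end.

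*A loss for each label.* Define
$$h_u(y)=\nu\max_{(y_0,g,v)\in\mathcal P_u}\big\{\alpha^2v+\alpha\langle g,y-\alpha y_0\rangle+\|y-\alpha y_0\|^2\big\},\qquad f_u(y)=h_u(y)+\operatorname{dist}(y,\alpha\mathcal C_u).$$
Each $f_u$ is $2\nu$-strongly convex, and is $8$-Lipschitz on the ball of radius $2$. For $\|y\|\le2\alpha$,
$$|h_u(y)|\le21\nu\alpha^2G\le21\alpha/400.\tag{11}$$
By (1), each triple $(y_0,g,v)\in\mathcal P_u$ attains the maximum at $y=\alpha y_0$. The distance term vanishes there. So for all $y$,
$$f_u(y)\ge f_u(\alpha y_0)+\nu\alpha\langle g,y-\alpha y_0\rangle+\nu\|y-\alpha y_0\|^2.\tag{12}$$

*Removing the labels.* As in Magen and Shamir (2023) and Schliserman and Koren (2024), the reference matrix writes the label into extra outputs. For $(y,w)\in\mathbb R^d\times\mathbb R^U$, let
$$\ell(y,w)=\max_{u,p}\big\{f_u(y)+8\langle e_u-p,\,w-e_u\rangle+\nu\|w-e_u\|^2\big\},$$
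where $u\in[U]$ and $p$ ranges over probability vectors with $p[u]\le1/2$. This function is $2\nu$-strongly convex. On the ball of radius $2$, its Lipschitz constant is at most $(8^2+(8\sqrt2+6)^2)^{1/2}<20$.

At $w=e_{u'}$, any term with $u\ne u'$ is at most $f_u(y)-2$. For $\|y\|\le2\alpha$, (11) shows that the values $f_u(y)$ differ by less than $2$. Hence
$$\ell(y,e_u)=f_u(y)\qquad\text{whenever }\|y\|\le2\alpha.\tag{13}$$

For a small $\eta\in(0,1/2]$, chosen below, let the input of $z$ and the reference matrix be
$$\tilde x_z=\begin{pmatrix}x_z/2\\ \eta\,e_{u(z)}\end{pmatrix},\qquad W_0=\begin{pmatrix}0&0\\0&I/\eta\end{pmatrix}.$$
Then $\|\tilde x_z\|\le1$ and $W_0\tilde x_z=(0,e_{u(z)})$. All feasible predictions have norm at most $2$.

*The intended minimizer.* Given a caught sample $z_1,\dots,z_t$ with matrix $V$, let
$$\overline W=W_0+\begin{pmatrix}2\alpha V&0\\0&0\end{pmatrix}\in\mathcal W .$$
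Its predictions are $(\alpha Vx_z,e_{u(z)})$. By (13), (11) and separation,
$$L(\overline W)-L(W_0)\ge\frac\alpha8-\frac{42\alpha}{400}=\frac\alpha{50}.\tag{14}$$

*Every ERM makes nearly the same predictions.* Let $p_i$ be the empirical label distribution of the sample points with feature vector $x_{z_i}$. By coverage, $p_i[u(z_i)]\le1/2$. Put
$$\gamma_i=\big(\nu\alpha g_i,\ 8(e_{u(z_i)}-p_i)\big),$$
so that $\|\gamma_i\|\le12$. By (12), (13) and the definition of $\ell$, every $W$ satisfies
$$\ell(W\tilde x_{z_i})\ge\ell(\overline W\tilde x_{z_i})+\langle\gamma_i,(W-\overline W)\tilde x_{z_i}\rangle+\nu\|(W-\overline W)\tilde x_{z_i}\|^2 .$$

Stationarity and the choice of $p_i$ give $\sum_i\gamma_ix_{z_i}^\top=0$. Hence $\|\sum_i\gamma_i\tilde x_{z_i}^\top\|_F\le12N\eta$. Summing the last display for an ERM $\widehat W$, and using $\|\widehat W-\overline W\|_F\le2$, gives
$$\nu\sum_i\|(\widehat W-\overline W)\tilde x_{z_i}\|^2\le24N\eta .$$

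By coverage, every input $\tilde x_z$ is within $\sqrt2\,\eta$ of a sample input. Thus
$$\|(\widehat W-\overline W)\tilde x_z\|\le\sqrt{24N\eta/\nu}+2\sqrt2\,\eta\qquad\text{for all }z\in Z.$$
Choose $\eta$, independently of the sample, so that the right side is at most $\alpha/2000$. Then (14) gives $L(\widehat W)-L(W_0)\ge\alpha/100$. Dividing $\ell$ by $20$ proves the lemma. ∎

**Proof of Lemma 3.** Let $\Lambda=\lceil\log_2(8n)\rceil$. Let $p=1$ with probability $1/2$, and otherwise let $p$ be uniform on $\{2^{-1},\dots,2^{-\Lambda}\}$. Given $p$, draw independent sets $Q_1,Q_2\subseteq Z$, each containing every point independently with probability $p$.

Let $H$ be the space of random vectors on this finite probability space, with inner product $\mathbb E\langle\cdot,\cdot\rangle$. Their coordinates are indexed by pairs consisting of a subset of $Z$ and an integer in $[-1,n]$. Define
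$$\phi(A)=e_{(A\cap Q_1,\ |A\cap Q_2|)},\qquad \chi(A)=32\Lambda\,e_{(A\cap Q_1,\ |A\cap Q_2|-1)},$$
$$\psi(A,z)=1024\Lambda\,\mathbf 1\{z\in Q_1\}\,\phi(A\setminus\{z\}).$$

The norm bounds are immediate. Property 1 holds because distinct sets have distinct indices when $p=1$. Also, $\langle\chi(A),\phi(A)\rangle=0$. If $z\in A'$, then $\langle\psi(A,z),\phi(A')\rangle=0$, since $z\in Q_1$ forces $(A\setminus\{z\})\cap Q_1\ne A'\cap Q_1$.

Now let $1\le\delta\le2n$. Some possible value of $p$ lies in $(1/(8\delta),1/(4\delta)]$, and for that value $p(1-p)^{2\delta}\ge1/(16\delta)$. Moreover,
$$\sum_{l\ge1}2^{-l}(1-2^{-l})^\delta\le2\int_0^1(1-x)^\delta\,dx\le\frac2\delta .$$
Consequently,
$$\mathbb E\,p(1-p)^{2\delta}\ge\frac1{32\Lambda\delta},\qquad \mathbb E\,p(1-p)^\delta\le\frac1{\Lambda\delta}.\tag{15}$$

Suppose that $z\in A\setminus A'$. With conditional probability at least $p(1-p)^{2\delta}$, we have $z\in Q_1$ and both random sets miss the other $\delta-1$ points of $A\triangle A'$. On this event $\phi(A\setminus\{z\})=\phi(A')$. Property 2 follows from (15).

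Finally, the indices of $\chi(A)$ and $\phi(A')$ agree exactly when $Q_1$ misses $A\triangle A'$ and $|A'\cap Q_2|=|A\cap Q_2|-1$. The second condition requires $Q_2$ to meet $A\setminus A'$. It holds whenever $Q_2\cap(A\triangle A')$ is a single point of $A\setminus A'$. The conditional probability of agreement therefore lies between $rp(1-p)^{2\delta}$ and $rp(1-p)^\delta$. Property 3 follows from (15). ∎

**Proof of Lemma 4.** Split $[M]$ into $s$ blocks of size $B$. Form each $\Gamma_h$ by choosing one uniform element from each block, with all choices independent. Since $T/B\ge n^{1/3}/(2q^3)$, Chernoff's bound shows that property 1 fails with probability at most $2Me^{-T/(12B)}=o(1)$.

Fix $J$ with $|J|\le M/100$. Then $|\Gamma_h\cap J|$ is a sum of independent indicators with mean at most $s/100$. It reaches $s/5$ with probability at most $(e/20)^{s/5}\le n^{-3}$. As $M,T\le n$, the probability that some such $J$ of size $i\ge1$ has at least $i$ offending indices $h$ is at most $M^iT^in^{-3i}\le n^{-i}$. The sum over $i$ is $o(1)$, and property 2 is trivial for $J=\emptyset$. Both properties therefore hold with positive probability. ∎

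## B Proofs of Section 4

**Proof of Theorem 3(i).** The bound $\mathcal E\le2$ is immediate. The bound $\mathbb E\,\mathcal E(\widehat W_t)=O(\sqrt{k/t})$ holds for every convex $1$-Lipschitz loss (Maurer, 2016; Schliserman and Koren, 2024, Theorem 3). It remains to prove the bound $O(\mu^{-1/4}n^{-3/8})$, for which we may assume that $n$ is large.

Projected online gradient descent on $\mathcal W$, started at $W_0$ with step size $1/\sqrt n$, has regret at most $\sqrt n$ on any $n$ convex $1$-Lipschitz functions (Zinkevich, 2003). Apply it to the functions $W\mapsto\ell(Wx_i)$. Each iterate is independent of the next example, so its expected loss is at least $L^*$. This gives $v_n\ge L^*-1/\sqrt n$.

By Lemma 6, $v_t$ is nondecreasing, and $v_{2n}\le L^*$. Therefore
$$\frac1n\sum_{t=n}^{2n-1}b_t\le2(v_{2n}-v_n)\le\frac2{\sqrt n}.$$
Take $\lambda=n^{1/4}\mu^{-1/2}$, which is at least $20\ln(2n)$ for large $n$. Averaging Lemma 6 over $t$ and applying Jensen's inequality gives
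$$\frac1n\sum_{t=n}^{2n-1}\mathbb E\,\mathcal E(\widehat W_t)\le\sqrt{\frac1{\mu\lambda\sqrt n}}+3\sqrt{\frac\lambda n}=4\mu^{-1/4}n^{-3/8}.\qquad∎$$
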